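\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Quartic variation of the stochastic heat equation with multiplicative noise: a geometric criterion for asymptotic independence from space-time data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-dimensional stochastic heat equation with multiplicative space-time white noise, constant initial value, smooth coefficients with bounded derivatives, and a nondegenerate noise coefficient. The parabolic Anderson model is included. The viscosity is estimated by a bias-corrected quartic variation of $N$ equidistant observations at one spatial point. We determine all sequences of deterministic space-time sets $K_N$ for which the normalized estimation error is asymptotically independent, in total variation, of the solution observed on $K_N$. This holds if and only if, for every $R$, only $o(N)$ sampling points lie within parabolic distance $RN^{-1/2}$ of $K_N$. In particular, complete spatial profiles at $m$ sampling times may be revealed if and only if $m=o(N)$, and the distance to the product law has exact order $\sqrt{m/N}$ when $m\geq C\sqrt N\log^2N$. The proof uses a Stein-Malliavin bound along a random direction of the Wiener space that leaves the data unchanged.
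\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60H15, 60H07, 60F05, 62M40.

\section{Introduction}

The Stein-Malliavin method \cite{NP} compares the law of a Wiener functional $F$ with that of a Gaussian variable $Z$. Pimentel \cite{Pi} and Tudor \cite{T} extended it to the comparison of a joint law $\Pp_{(F,\mathbf Y)}$ with the product $\Pp_Z\otimes\Pp_{\mathbf Y}$. Their bounds are in the Wasserstein distance and contain one term $\la D(-L)^{-1}F,DY_j\ra$ for each coordinate of $\mathbf Y$. Here $D$ is the Malliavin derivative and $L$ is the Ornstein-Uhlenbeck operator.

C\^impean, Nachit and Tudor \cite{CNT} used this method to raise a statistical question: how much of the data can one look at without learning anything about the error of an estimator? They considered the stochastic heat equation with additive noise and the viscosity estimator based on the quartic variation of $N$ observations. For a subsample of size $m$, they state Wasserstein asymptotic independence of the quartic variation when $m=o(N)$ in the linear case, and when $m=o(N^\gamma)$ for some $\gamma<1$ in the semilinear case. In the Kolmogorov distance their condition is $m=o(\sqrt N)$, for the linear equation. All these conditions are only sufficient.

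We answer the question for arbitrary deterministic observation sets and for the equation
\begin{equation}\label{spde}
\partial_tu=\frac\theta2\,\partial_y^2u+b(u)+\sigma(u)\dot W,\qquad u(0,\cdot)=u_*\in\R .
\end{equation}
We assume that $b,\sigma$ are smooth with bounded derivatives and that $1/\sigma(u)$ has bounded moments. If $\sigma$ is a nonzero constant, a Lipschitz drift is enough. Fix $x\in\R$, let $t_i=i/N$, and let $\overline\theta_N$ be the normalized error of the bias-corrected estimator built from $(u(t_i,x))_{i\le N}$, with $\sigma$ known (Section \ref{s:est}). For $K\subset[0,1]\times\R$, write $u_K=(u(z))_{z\in K}$. Our main result, Theorem \ref{t:est}, states that
\[
d_{TV}\big(\Pp_{(\overline\theta_N,u_{K_N})},\Pp_{\overline\theta_N}\otimes\Pp_{u_{K_N}}\big)\longrightarrow0
\]
if and only if
\begin{equation}\label{G}
\#\big\{0\le i\le N:\ \mathrm{dist}\big((t_i,x),K_N\big)\le RN^{-1/2}\big\}=o(N)\quad\text{for every }R>0 .
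\end{equation}
The distance is the one given by the parabolic norm $|(t,y)|=|t|^{1/2}+|y|$.

The sets $K_N$ may be uncountable. One may reveal $o(N)$ of the observations together with the whole spatial profile at each of these times. One may also reveal the solution, at all times, outside a strip around $x$ of width much larger than $N^{-1/2}$. Both thresholds are sharp. We also prove upper and lower bounds on the distance, which match for $m\ge C\sqrt N\log^2N$ profiles. The choice of total variation matters: in the Wasserstein distance the normalized quartic variation is asymptotically independent even of the full sample, of which it is a function (Corollary \ref{c:W}).

With multiplicative noise the data are not Gaussian, and conditioning on them is not a projection. We avoid computing any conditional law. Instead, we replace $D(-L)^{-1}F$ by an adapted field $\eta$ such that $\delta(\eta)$ is close to $F$ and
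\[
\la Du(z),\eta\ra=0\qquad\text{for every }z\in K .
\]
All terms involving the data then disappear from Stein's identity. We obtain $\eta$ by solving the linearized equation in parabolic holes of $K$, with a killing potential that blows up at their boundary. Each hole has bounded energy cost, whatever its size, and this gives the sharp rate.

Several ingredients have earlier sources. The Stein equation with a parameter comes from \cite{Pi,T}, and Stein bounds with a freely chosen integrand are used for this equation in \cite{HNV}. Integration by parts along the fibres of a random vector is the subject of the partial Malliavin calculus \cite{NZ}. Adapted controls go back to Bismut \cite{Bi}, see also \cite{HM}, and a damping that blows up at a terminal time appears in Wang's coupling \cite{W}. For symmetric functions of independent variables, the fact that $o(N)$ coordinates carry no information is studied in \cite{GP}.

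We also need the fluctuations of the quartic variation itself. Laws of large numbers are proved in \cite{PT,Sw}, and for fractional equations in \cite{OT,LHY}. Central limit theorems are known for additive noise \cite{BT} and for multiplicative colored noise \cite{Ch}. In \cite{Ch}, Chong announced that an asymptotic bias appears for white noise. We need a quantitative expansion with an explicit bias, and we prove one here. No result of \cite{CNT} is used.

Section 2 introduces the model and some basic estimates. Section 3 contains the expansion of the quartic variation. Section 4 proves the criterion and the rates for the quartic variation, and Section 5 transfers them to the estimator. The Appendix recalls the Malliavin calculus that we use.

\section{Preliminaries}

\subsection{The solution to the stochastic heat equation}

Let $\dot W$ be a space-time white noise, let $\theta>0$, and let $u$ be the mild solution of \eqref{spde}. Throughout the paper we assume one of the following.
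\begin{itemize}
\item[(A1)] The functions $b,\sigma$ are $C^\infty$, their derivatives of every order $\ge1$ are bounded, and
$\sup_{t\le1,\,y\in\R}\E|\sigma(u(t,y))|^{-p}<\infty$ for all $p\geq 1$.
\item[(A2)] The function $\sigma$ is a nonzero constant and $b$ is Lipschitz.
\end{itemize}
The moment condition in (A1) is clear if $\inf|\sigma|>0$. It also holds for the parabolic Anderson model, where $b=0$, $\sigma(u)=\lambda u$, $\lambda\ne0$ and $u_*>0$. Indeed, all negative moments at a fixed time are finite \cite[Corollary 5.2]{CJK}. They increase with $t$, since by time reversal $u(t,y)$ has the one-dimensional marginals of a positive martingale.

Under (A1), $u(t,y)$ is bounded in every space $\mathbb D^{k,p}$, uniformly on $[0,1]\times\R$, see \cite{BP,NQ}. We write the proofs under (A1). Remark \ref{r:A2} explains why they also cover (A2).

\subsection{The quartic variation and the estimator for the viscosity parameter}\label{s:est}

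Let $G(t,y)=(2\pi t)^{-1/2}e^{-y^2/2t}1_{t>0}$ and $G_z=G(z-\cdot)$. Put $\omega(t,y)=\E|y+B_{|t|}|$, where $B$ is a standard Brownian motion, and $v=\sqrt{2/\pi}$. With all integrals taken over $\R^2$, define
\begin{gather*}
g=G_{(1,0)}-G_{(0,0)},\qquad \phi_1(z)=\la G_z,g\ra,\qquad\phi_2(z)=\la G_z,g\phi_1\ra,\\
\ell=\int g(z)^2\,(G_z-G_{(0,0)})\,dz,\qquad\mu=\la g^2,\omega\ra .
\end{gather*}
The bias is described by the function $\beta=c_1(\sigma')^2+c_2\,\sigma\sigma''$, with the universal constants
\begin{equation}\label{c12}
\begin{aligned}
c_1&=30v^3+12v\mu-84v\,\phi_2(0)+\la g^2,48v\phi_1+9\phi_1^2+36\phi_2\ra+3\|2\ell+g\phi_1\|^2,\\
c_2&=12\la g^2,\phi_1^2\ra-6v^3 .
\end{aligned}
\end{equation}
They are finite by the estimates of Section \ref{s:basic}. For $N\ge3$, set
\begin{gather*}
V_N=\sum_{i=0}^{N-1}\Big(\frac{u(t_{i+1},x)-u(t_i,x)}{\sigma(u(t_i,x))}\Big)^4,\qquad
\mathcal B_N=\frac1N\sum_{i=0}^{N-1}\beta(u(t_i,x)),\\
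\widetilde V_N=V_N-\frac1{\sqrt N}\Big(\frac{\pi V_N}6\Big)^{3/2}\mathcal B_N,\qquad
U_N=\sqrt N\Big(\widetilde V_N-\frac6{\pi\theta}\Big).
\end{gather*}
The estimator is $\widehat\theta_N=6/(\pi\widetilde V_N)$, with $\widehat\theta_N=0$ if $\widetilde V_N=0$. Its normalized error is $\overline\theta_N=\sqrt N(\widehat\theta_N-\theta)$. When $\sigma=1$ we have $\beta=0$, and these are the statistics of \cite{CNT}. Finally, let $Z\sim N(0,s_\theta^2)$, where $s_\theta=s_1/\theta$ and
\begin{equation}\label{var}
s_1^2=\frac{96}{\pi^2}\sum_{k\in\mathbb Z}\big(3\rho(k)^2+\rho(k)^4\big),\qquad
\rho(k)=\tfrac12\big(|k+1|^{1/2}+|k-1|^{1/2}-2|k|^{1/2}\big).
\end{equation}

\subsection{Rescaling and basic estimates}\label{s:basic}

In the proofs we replace $u(t,y)$ by $u(t/N,x+y\sqrt{\theta/N})$ and rescale $W$ and $K$ accordingly. Put $\eps=(\theta N)^{-1/4}$. Scalar products and norms now refer to $\mathcal H=L^2((0,N)\times\R)$, and the equation becomes
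\begin{equation}\label{mild}
u(z)=u_*+\eps\,\delta(G_z\sigma(u))+N^{-1}\la G_z,b(u)\ra,\qquad z=(t,y)\in[0,N]\times\R .
\end{equation}
The sampling points are $z_i=(i,0)$. We write
\[
u_i=u(z_i),\qquad g_i=G_{z_{i+1}}-G_{z_i},\qquad d_z=1+|\cdot-z|,\qquad d_i=d_{z_i},\qquad r_{ij}=1+|i-j| .
\]
We denote by $[k]_j$ the $L^2$ norm of a function $k$ on $(j,j+1)\times\R$. Constants may depend on $\theta,b,\sigma,u_*$, but never on $N$, $K$, $i$ or $z$.

The Gaussian bounds for $G$ and its derivatives give, for $\gamma\ge0$,
\begin{equation}\label{ker}
\begin{gathered}
[d_z^\gamma G_z]_j\le C(1+|t-j|)^{\frac\gamma2-\frac14},\qquad
[d_i^\gamma g_i]_j\le Cr_{ij}^{\frac\gamma2-\frac54},\\
\sup_{j<s<j+1}\|g_i(s,\cdot)\|_{L^1}\le Cr_{ij}^{-1},\qquad
\|G_z-G_{z'}\|_{L^1}\le C\sqrt N\,|z-z'| .
\end{gathered}
\end{equation}
In particular $\la g_i^2,d_i^\gamma\ra\le C$ for $\gamma<3$. Since $\partial_t\omega=G$ for $t>0$, the semigroup property gives
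\begin{equation}\label{cov}
\la G_z,G_{z'}\ra=\tfrac12\big(\omega(t+t',y-y')-\omega(t-t',y-y')\big).
\end{equation}
Hence $|\la G_z,G_{z'}-G_{z''}\ra|\le|z'-z''|$ and $\|G_z-G_{z'}\|^2\le2|z-z'|$.

We call a deterministic kernel $k$ \emph{local at $i$} if $[d_i^{1/2}k]_j\le Cr_{ij}^{-1}$ for all $j$. Then $[k]_j\le Cr_{ij}^{-5/4}$. We call it \emph{admissible at $i$ with constant $c$} if
\[
[d_i^{1/2}k]_j\le c\,r_{ij}^{-1/2}\quad\text{for all }j,\qquad\text{and}\qquad\sup_z|\la G_z,k\ra|\le c .
\]
Then $[k]_j\le Cc\,r_{ij}^{-3/4}$. Local kernels, such as $g_i$, are admissible.

\begin{lemma}\label{l:ker}
The kernel $k_z=G_z-G_{z_i}$ is admissible at $i$ with constant $Cd_i(z)^{3/2}$. The kernel $\ell_i=\int g_i(z)^2k_z\,dz$ is local at $i$, and $\|\ell_i\|_{L^1}\le C\log N$.
\end{lemma}
\begin{proof}
Write $d=d_i(z)$, $r=r_{ij}$ and $\bar k_z=\frac12(k_{(t,y)}+k_{(t,-y)})$. If $r\le16d^2$, then \eqref{ker} bounds $[d_i^{1/2}k_z]_j$ and $[d_i^{1/2}\bar k_z]_j$ by $Cd^{1/2}$. If $r>16d^2$, Taylor's formula bounds them by $Cdr^{-1/2}$ and $Cd^2r^{-1}$ respectively, because the first-order term in $y$ cancels in $\bar k_z$. So, for all $j$,
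\[
[d_i^{1/2}k_z]_j\le Cd^{3/2}r^{-1/2},\qquad[d_i^{1/2}\bar k_z]_j\le Cd^{5/2}r^{-1}.
\]
The same splitting gives $\|\bar k_z\|_{L^1}\le Cd^2\log N$. Since $g_i$ is even in $y$, we have $\ell_i=\int g_i(z)^2\bar k_z\,dz$. The claims follow from \eqref{ker} and \eqref{cov}.
\end{proof}

For a random variable $F$, we write $F=O(\lambda)$ if $\|F\|_{k,p}\le C_{k,p}\lambda$ for all $k,p$. We write $F=O_L(\lambda)$ if this holds for $k=0$. Both notations are multiplicative. For a random field, $a=O(q)$ means that $a(z)=O(q(z))$ for all $z$, with $q$ deterministic. By \eqref{meyer},
\begin{equation}\label{rule}
a=O(q)\quad\Longrightarrow\quad\delta(a)=O(\|q\|).
\end{equation}
Let $\mathcal A$ be the algebra generated by $1/\sigma$, $\sigma$ and the derivatives of $\sigma$. For $f\in\mathcal A$, assumption (A1) and \eqref{mild}--\eqref{rule} give
\begin{equation}\label{hold}
f(u(z))=O(1),\qquad u(z)-u(z')=O(\eps|z-z'|^{1/2}),\qquad f(u(z))-f(u(z'))=O(\eps|z-z'|^{1/2}).
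\end{equation}
As $[d_z^{1/2}G_z]_j\le C$, it follows that
\begin{equation}\label{freeze}
\la G_z,kf(u)\ra=f(u(z))\la G_z,k\ra+O\Big(\eps\sum_j[k]_j\Big).
\end{equation}

Put $\nabla_aF=\la DF,a\ra$. If $a$ is adapted, then by \eqref{comm}
\begin{equation}\label{lin}
\nabla_au(z)=\eps\la G_z,\sigma(u)a\ra+\mathcal L(\nabla_au)(z),\qquad
\mathcal Lw(z)=\eps\,\delta(G_z\sigma'(u)w)+N^{-1}\la G_z,b'(u)w\ra .
\end{equation}
For a function $\lambda$ of time, let $\tilde\lambda(t)^2=N^{-1/2}\int_0^t(t-s)^{-1/2}\lambda(s)^2ds$.

\begin{lemma}\label{l:gron}
Let $w,f$ be adapted fields, bounded in every $\mathbb D^{k,p}$. If $w=f+\mathcal Lw$ and $f=O(\lambda)$, then $w-f=O(\tilde\lambda)$.
\end{lemma}
\begin{proof}
Use \eqref{bdg}, the boundedness of $\sigma'$ and $b'$, and the inequality $N^{-1}\le N^{-1/2}(t-s)^{-1/2}$. They give
\[
\|\mathcal Lw(t,y)\|_{k,p}^2\le CN^{-1/2}\int_0^t(t-s)^{-1/2}\sup_{y'}\big(\|w(s,y')\|_{k,p}^2+\|w(s,y')\|_{k-1,2p}^2\big)\,ds ,
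\]
where the last term is absent for $k=0$. The singular Gronwall lemma and induction on $k$ finish the proof.
\end{proof}

We will apply this with $\varpi(t)=(1+|t-i|)^{-1/2}$. If $k$ is local at $i$ and $t\le i+1$, direct summation gives
\begin{equation}\label{varpi}
\la G_z,|k|\ra\le C\varpi(t),\qquad\tilde\varpi(t)\le C\eps\,\varpi(t)^{1/2}\le C\min(\eps,\varpi(t)).
\end{equation}

\begin{lemma}\label{l:dir}
Let $f\in\mathcal A$.
\begin{itemize}
\item[(i)] If $a=O(q)$ is adapted, then $\nabla_au(z)=O(\eps\sum_j[q]_j)$.
\item[(ii)] If $k$ is admissible at $i$ with constant $c$, then $\nabla_{kf(u)}u(z)=O(c\eps)$ and
\[
\delta(kf(u))=f(u_i)W(k)+O(c\eps\log N).
\]
\item[(iii)] If $k$ is local at $i$ and $t\le i+1$, then $\nabla_{kf(u)}u(z)=\eps(\sigma f)(u(z))\la G_z,k\ra+O(\eps^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma \ref{l:gron} to \eqref{lin}. For (i), use $[G_z]_j\le C$. For the first part of (ii), use \eqref{freeze} and $\sum_j[k]_j\le CcN^{1/4}$. For (iii), use \eqref{freeze} and \eqref{varpi}. Finally, by \eqref{prod},
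\[
\delta(kf(u))-f(u_i)W(k)=\delta\big(k(f(u)-f(u_i))\big)-f'(u_i)\nabla_ku_i .
\]
The right side is $O(\eps\|d_i^{1/2}k\|+c\eps)$, and $\|d_i^{1/2}k\|^2\le Cc^2\log N$.
\end{proof}

\begin{remark}\label{r:A2}\rm
Under (A2), every $f\in\mathcal A$ is constant. All errors that come from freezing or differentiating $f(u)$ therefore vanish. The drift is then estimated only in $L^p$, and only first derivatives of $u$ occur. These satisfy \eqref{lin} with $b'(u)$ replaced by a bounded adapted field, as in \cite[Section 2.4]{N}. With this reading, the proofs below apply unchanged.
\end{remark}

\section{Asymptotic behavior of the quartic variation}

\subsection{The linear equation}

Let $X_i=W(g_i)$ and $v_i=\|g_i\|^2$. By the Clark-Ocone formula,
\begin{equation}\label{h}
\sum_{i=0}^{N-1}(X_i^4-3v_i^2)=\delta(h),\qquad h(s,y)=\sum_iP_i(s)g_i(s,y),\qquad P_i(s)=\E[4X_i^3\mid\mathcal F_s].
\end{equation}
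Thus $h=O(\bar g)$, where $\bar g=\sum_i|g_i|$ satisfies $[\bar g]_j\le C$. More generally, if $k_i$ is local at $i$ for each $i$ in a set $I$, Young's inequality gives
\begin{equation}\label{young}
\Big\|\sum_{i\in I}|k_i|\Big\|\le C\sqrt{|I|}.
\end{equation}

\begin{lemma}\label{l:gauss}
We have $v_i\ge\pi^{-1/2}$, $|v_i-v|\le C(1+i)^{-3/2}$ and $|\E\,\delta(h)^2-Ns_1^2|\le C\sqrt N$. If $k_i$ is local at $i$ for $i\in I$, and $q\in\{1,3\}$, then
\begin{equation}\label{poinc}
\mathrm{Var}\Big(\sum_{i\in I}W(k_i)^q\la k_i,h\ra\Big)\le C|I| .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{cov}, $\la g_i,g_j\ra=v\rho(i-j)+v\rho(i+j+1)$. Moreover $|\rho(k)|\le C(1+|k|)^{-3/2}$ and
\[
\mathrm{Cov}(X_i^4,X_j^4)=72v_iv_j\la g_i,g_j\ra^2+24\la g_i,g_j\ra^4 .
\]
This gives the first three claims. The Malliavin derivative of the sum in \eqref{poinc} is
\[
O\Big(\sum_{i\in I}\sum_l\la|k_i|,|g_l|\ra\,(|k_i|+|g_l|)\Big),\qquad\text{and}\qquad\la|k_i|,|g_l|\ra\le Cr_{il}^{-5/4}.
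\]
By Young's inequality this majorant has norm at most $C\sqrt{|I|}$. The Poincar\'e inequality yields \eqref{poinc}.
\end{proof}

\begin{remark}\rm
The variance $384/(\pi^2\theta^2)$ given in \cite{CNT} is the term $k=0$ of \eqref{var}. The other terms cannot be dropped, because the correlation of two consecutive increments tends to $\rho(1)=2^{-1/2}-1$. Compare \cite{BT}.
\end{remark}

\subsection{The equation with multiplicative noise}

Let $\xi_i=(u_{i+1}-u_i)/(\eps\sigma(u_i))$, so that $V_N=(\theta N)^{-1}\sum_i\xi_i^4$.

\begin{prop}\label{p:exp}
We have
\begin{equation}\label{exp}
\sum_{i=0}^{N-1}\xi_i^4=\frac{6N}\pi+\delta(h)+\eps^2\sum_{i=0}^{N-1}\beta(u_i)+O_L(N^{1/4}\log N).
\end{equation}
Consequently,
\begin{equation}\label{expU}
U_N=\frac{\delta(h)}{\theta\sqrt N}+O_L(N^{-1/4}\log N).
\end{equation}
\end{prop}
\begin{proof}
For two families indexed by $i$, write $R_i\equiv R_i'$ if $\sum_i(R_i-R_i')=O_L(N^{1/4}\log N)$. Terms of size $O(\eps^3\log N)$ are $\equiv0$. By \eqref{rule}, we also have $\delta(a_i)\equiv0$ whenever $a_i=O(q_i)$ and
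\begin{equation}\label{negl}
[q_i]_j\le C\big(\eps r_{ij}^{-1}+\eps r_{ij}^{-5/4}\log N+\eps^2r_{ij}^{-3/4}\big).
\end{equation}
Indeed, in that case $\sum_i[q_i]_j\le C\eps\log N$ for every $j$.

We now drop the index $i$ from $g_i,\ell_i,v_i,X_i$. Until Step 4, the quantities
\[
\phi_1(z)=\la G_z,g\ra,\qquad\phi_2(z)=\la G_z,g\phi_1\ra,\qquad\mu=\int g(z)^2\|k_z\|^2dz
\]
are computed in $\mathcal H$. Let $S,S',S''$ be the values of $\sigma,\sigma',\sigma''$ at $u_i$, and put
\[
a=g\sigma(u),\qquad\nabla=\nabla_a,\qquad M=\delta(a),\qquad\Gamma=\nabla M,\qquad F=S^{-4}.
\]
Since $\|g\|_{L^1}\le C\log N$, we have $\xi_i=M/S+O(\eps^3\log N)$. Hence $\xi_i^4\equiv FM^4$.

\smallskip
\emph{Step 1: iterated derivatives.} We work at points $z$ with $t\le i+1$, and $\sigma,\sigma',\sigma''$ are evaluated at $u(z)$. By \eqref{comm}, for a deterministic kernel $k$,
\begin{equation}\label{An}
\nabla^n\delta(k\sigma)=\la k,gA_n\ra+\delta(k\nabla^n\sigma),\qquad A_1=\sigma^2,\quad A_{n+1}=\nabla A_n+\sigma\nabla^n\sigma .
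\end{equation}
We claim that, for $n\geq1$,
\begin{equation}\label{nab}
\nabla^nu=O(\eps^n\varpi),\qquad\nabla^nu(z)=\eps\la G_z,gA_n\ra+O(\eps^{n+1}).
\end{equation}
Suppose this holds for all smaller orders. Then $A_n=O(\eps^{n-1})$. The fields $\nabla^n\sigma-\sigma'\nabla^nu$ and $\nabla^nb(u)-b'(u)\nabla^nu$ involve only lower orders, so they are $O(\eps^n\varpi)$. By \eqref{mild} and \eqref{An},
\[
\nabla^nu(z)=\eps\la G_z,gA_n\ra+O(\eps^n\tilde\varpi)+\mathcal L(\nabla^nu)(z).
\]
Lemma \ref{l:gron} and \eqref{varpi} give \eqref{nab}.

We have $A_2=3\sigma\nabla\sigma$ and $A_3=3(\nabla\sigma)^2+4\sigma\nabla^2\sigma$. From \eqref{nab} and \eqref{freeze} we get successively
\begin{align*}
\nabla u&=\eps\sigma^2\phi_1+O(\eps^2),& A_2&=3\eps\sigma^3\sigma'\phi_1+O(\eps^2),\\
\nabla^2u&=3\eps^2\sigma^3\sigma'\phi_2+O(\eps^3),& A_3&=\eps^2\sigma^4\big[(3\sigma'^2+4\sigma\sigma'')\phi_1^2+12\sigma'^2\phi_2\big]+O(\eps^3).
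\end{align*}
By \eqref{An} with $k=g$, by \eqref{hold} and by the chain rule, $\Gamma=vS^2+O(\eps)$, $\nabla^nF=O(\eps^n)$ and
\begin{equation}\label{ders}
\begin{aligned}
\nabla\Gamma&=3\eps S^3S'\la g^2,\phi_1\ra+O(\eps^2),\\
\nabla^2\Gamma&=\eps^2S^4\big[(3S'^2+4SS'')\la g^2,\phi_1^2\ra+12S'^2\la g^2,\phi_2\ra\big]+O(\eps^3),\\
\nabla F&=-4\eps S^{-3}S'\phi_1(z_i)+O(\eps^2),\\
\nabla^2F&=\eps^2S^{-2}\big[(20S'^2-4SS'')\phi_1(z_i)^2-12S'^2\phi_2(z_i)\big]+O(\eps^3).
\end{aligned}
\end{equation}

\emph{Step 2: integration by parts.} We apply the identity $HM=\delta(Ha)+\nabla H$ repeatedly, removing one factor $M$ each time. This gives
\[
FM^4=\delta\big(a\,[FM^3+3F\Gamma M+O(\eps)]\big)+\nabla^4F+6\Gamma\nabla^2F+8\nabla F\,\nabla\Gamma+3F\nabla^2\Gamma+3F\Gamma^2 .
\]
Every contribution to the $O(\eps)$ term contains a derivative of $F$ or of $\Gamma$. Lemma \ref{l:dir}(ii) gives $M=SX+O(\eps\log N)$. So the field inside the divergence equals
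\[
g(X^3+3vX)+O\big(\eps|g|(d_i^{1/2}+\log N)\big).
\]
The error satisfies \eqref{negl}, and $\delta(g(X^3+3vX))=X^4-3v^2$. Writing $\Gamma=vS^2+\Lambda$, we obtain
\begin{equation}\label{red}
FM^4\equiv X^4+6\Gamma\nabla^2F+8\nabla F\,\nabla\Gamma+3F\nabla^2\Gamma+6vS^{-2}\Lambda+3S^{-4}\Lambda^2 .
\end{equation}

\emph{Step 3: the terms containing $\Lambda$.} We have $\Lambda=\la g^2,\sigma^2-S^2\ra+\delta(g\nabla\sigma)$. Expand $\sigma^2-S^2$ to second order in
\[
u(z)-u_i=\eps\,\delta(k_z\sigma)+N^{-1}\la k_z,b(u)\ra .
\]
Use Lemmas \ref{l:ker} and \ref{l:dir}(ii). All errors carry a weight at most $d_i(z)^2$, which is integrable against $g^2$. We find
\[
\Lambda=2\eps SS'\delta(\ell\sigma)+\eps\,\delta(g\phi_1\sigma^2\sigma')+\delta(\tilde a)+\eps^2S^2(S'^2+SS'')\int g(z)^2W(k_z)^2dz+O(\eps^3\log N),
\]
where $\tilde a=O(\eps^2|g|)$ is adapted. By \eqref{prod}, \eqref{negl} and Lemma \ref{l:dir}, we have $S^{-2}\delta(\tilde a)\equiv0$. For the same reasons, for $f_1,f_2\in\mathcal A$,
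\begin{align*}
\eps f_1(u_i)\,\delta(kf_2(u))&\equiv\eps^2(f_1'f_2\sigma)(u_i)\la G_{z_i},k\ra&&\text{if $k$ is local},\\
\eps^2f_1(u_i)W(k)^2&\equiv\eps^2f_1(u_i)\|k\|^2&&\text{if $k$ is admissible}.
\end{align*}
In the second relation the discarded terms are $\eps^2\delta(f_1(u_i)W(k)k)$ and $\eps^2W(k)\nabla_kf_1(u_i)$. Their bounds are proportional to $c\|k\|$, which is at most $Cd_i(z)^2$ for $k=k_z$. So this relation can be integrated against $g^2$. Therefore
\begin{equation}\label{L1}
S^{-2}\Lambda\equiv\eps^2\big[2(SS''-S'^2)\la G_{z_i},\ell\ra-2S'^2\phi_2(z_i)+(S'^2+SS'')\mu\big].
\end{equation}
Lemma \ref{l:dir}(ii) also gives $\Lambda=\eps S^2S'W(2\ell+g\phi_1)+O(\eps^2\log N)$. Hence
\begin{equation}\label{L2}
S^{-4}\Lambda^2\equiv\eps^2S'^2\|2\ell+g\phi_1\|^2 .
\end{equation}
These relations remain valid after multiplication by bounded deterministic factors such as $v$.

\emph{Step 4: the constants.} Translate time by $-i$. The scalar products above are then those of Section \ref{s:est}, with time integrals cut off at $-i$. By \eqref{ker} and Lemma \ref{l:ker}, the cutoff changes $v$, $\phi_1$, $\phi_2$ (in supremum norm) and $\ell$ (in $L^2$) by at most $C(1+i)^{-1/2}$. It changes $\|k_z\|^2$ by at most
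\[
C\min\big(d_i(z),d_i(z)^3(1+i)^{-1/2}\big)\le Cd_i(z)^2(1+i)^{-1/4},
\]
and so it changes $\mu$ by at most $C(1+i)^{-1/4}$. Next, \eqref{cov} gives
\[
\big|\la G_{z_i},k_z\ra+\tfrac12\omega(z-z_i)\big|\le Cd_i(z)^2(1+i)^{-1/2}.
\]
Thus $\phi_1(z_i)=-v/2$ and $\la G_{z_i},\ell\ra=-\mu/2$, up to errors $C(1+i)^{-1/4}$. All these errors can be discarded, since $\eps^2\sum_i(1+i)^{-1/4}\le CN^{1/4}$.

By \eqref{ders}, \eqref{L1} and \eqref{L2}, the last five terms of \eqref{red}, divided by $\eps^2$, contribute respectively
\begin{gather*}
(30v^3-72v\phi_2(0))S'^2-6v^3SS'',\qquad48v\la g^2,\phi_1\ra S'^2,\\
\la g^2,9\phi_1^2+36\phi_2\ra S'^2+12\la g^2,\phi_1^2\ra SS'',\qquad
12v(\mu-\phi_2(0))S'^2,\qquad3\|2\ell+g\phi_1\|^2S'^2 .
\end{gather*}
Their sum is $\beta(u_i)$. Since $|\sum_i3v_i^2-6N/\pi|\le C$, this proves \eqref{exp}. In particular $(\pi V_N/6)^{3/2}=\theta^{-3/2}+O_L(N^{-1/2})$, and \eqref{expU} follows.
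\end{proof}

\section{Asymptotic independence for the quartic variation}

We give the definitions and the main statements in the original coordinates. For $K\subset[0,1]\times\R$, equip $\R^K$ with the product $\sigma$-field and set
\[
\Delta_N(K)=d_{TV}\big(\Pp_{(U_N,u_K)},\Pp_Z\otimes\Pp_{u_K}\big),\qquad d_{TV}(P,Q)=\sup_A|P(A)-Q(A)| .
\]

\begin{definition}
The \emph{cap} over an interval $(a,a')$ is the set
\[
\{(t,y):\ a<t<a',\ (y-x)^2<\theta(a'-t)\}.
\]
Consider the partitions of $[0,1]$ by grid points $t_i$ in which the cap over every interval longer than $1/N$ is disjoint from $K$. We denote by $n_N(K)$ the least number of intervals in such a partition.
\end{definition}

\begin{theorem}\label{t:up}
Assume (A1) or (A2). There is a constant $C$ such that, for all $N\ge3$ and all $K$,
\[
\Delta_N(K)\le C\Big(\sqrt{\frac{n_N(K)}N}+\frac{\log N}{N^{1/4}}\Big).
\]
\end{theorem}

\begin{theorem}\label{t:iff}
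Assume (A1) or (A2). Then $\Delta_N(K_N)\to0$ if and only if \eqref{G} holds. Moreover, there are constants $c,C>0$ with the following property. If $K=\{t_i:i\in J\}\times\R$, where $J\subset\{1,\dots,N\}$ has cardinality $m\ge C\sqrt N\log^2N$, then
\[
c\sqrt{m/N}\le\Delta_N(K)\le C\sqrt{m/N}.
\]
\end{theorem}

\subsection{A Stein-Malliavin bound along the fibres of the data}

\begin{lemma}\label{l:stein}
Let $F\in\mathbb D^{1,2}$ and $\eta\in\mathrm{Dom}\,\delta$. Let $\mathbf Y=(Y_\alpha)$ be any family in $\mathbb D^{1,2}$ such that $\nabla_\eta Y_\alpha=0$ for all $\alpha$. Then, for $s>0$,
\[
d_{TV}\big(\Pp_{(F,\mathbf Y)},N(0,s^2)\otimes\Pp_{\mathbf Y}\big)\le\frac{\sqrt{\pi/2}}s\,\E|F-\delta(\eta)|+\frac2{s^2}\,\E|\nabla_\eta F-s^2| .
\]
\end{lemma}
\begin{proof}
The distance is a supremum over cylinder sets. So we may assume that $\mathbf Y$ is finite-dimensional, and use smooth compactly supported test functions $0\le H\le1$. For each $\mathbf y$, let $f(\cdot,\mathbf y)$ be the bounded solution of
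\[
s^2\partial_af(a,\mathbf y)-af(a,\mathbf y)=H(a,\mathbf y)-\int H(\cdot,\mathbf y)\,dN(0,s^2).
\]
Then $f$ is $C^1$ with bounded derivatives, $|f|\le\sqrt{\pi/2}/s$ and $|\partial_af|\le2/s^2$, see \cite[Chapter 3]{NP}. By duality,
\begin{equation}\label{stein}
\E[s^2\partial_af-Ff]=\E[(s^2-\nabla_\eta F)\partial_af]-\E[(F-\delta(\eta))f]-\E[\nabla_{\mathbf y}f\cdot\nabla_\eta\mathbf Y],
\end{equation}
where $f$ and its derivatives are evaluated at $(F,\mathbf Y)$. The last term vanishes.
\end{proof}

\subsection{A direction that leaves the data unchanged}

We return to the rescaled coordinates, in which caps have the form $\{a<t<a',\ y^2<a'-t\}$. The next result is the central step of the paper.

\begin{prop}\label{p:eta}
Let $n=n_N(K)+2\sqrt N$. There is an adapted field $\eta$ such that, for all $p\ge2$:
\begin{itemize}
\item[(i)] $\nabla_\eta u(z)=0$ for every $z\in K$;
\item[(ii)] $\|\nabla_\eta u(z)\|_p\le C_p\,\eps\sqrt{\log N}$ for every $z$;
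\item[(iii)] the function $e_p(z)=\|\eta(z)-h(z)\|_p$ satisfies $\|e_p\|^2\le C_p\,n$.
\end{itemize}
\end{prop}

The proof uses the following cancellation, which comes from the fact that $h$ is centered.

\begin{lemma}\label{l:canc}
Let $q$ be deterministic and let $\bar q_j=\int_j^{j+1}\sup_y|q(s,y)|\,ds$. Then
\[
\la q,\sigma(u)h\ra=O\big(\|\bar q\|_{\ell^2}+\eps\|\bar q\|_{\ell^1}\big).
\]
\end{lemma}
\begin{proof}
Let $z=(s,y)$ with $j<s<j+1$, and let $i\geq j$. By the Clark-Ocone formula $P_i(s)=\delta(\chi_{i,s})$, where
\[
\chi_{i,s}(s',y')=g_i(s',y')\,\E[12X_i^2\mid\mathcal F_{s'}]\,1_{s'<s}.
\]
By \eqref{prod} and Lemma \ref{l:dir}(i),
\[
\sigma(u(z))P_i(s)=\delta\big(\sigma(u(z))\chi_{i,s}\big)+O(\eps r_{ij}^{-1/4}).
\]
Multiply by $q(z)g_i(z)$, integrate in $z$ and sum over $i$. By the $L^1$ bound in \eqref{ker}, the remainders contribute
\[
O\Big(\eps\sum_j\bar q_j\sum_{i\ge j}r_{ij}^{-5/4}\Big)=O(\eps\|\bar q\|_{\ell^1}).
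\]
The other terms form a divergence. Its field has a majorant whose norm on $(l,l+1)\times\R$ is at most
\[
C\sum_{j\ge l}\bar q_j\sum_{i\ge j}r_{ij}^{-1}r_{il}^{-5/4}\le C\sum_{j\ge l}\bar q_j\,r_{jl}^{-9/8}.
\]
Young's inequality and \eqref{rule} give the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:eta}]
Take an optimal partition and cut it further at the multiples of $\lfloor\sqrt N\rfloor$. The cap over a subinterval is contained in the cap over the interval. We thus get at most $n$ intervals, each of length at most $\sqrt N$, and the caps over those of length at least $2$ avoid $K$. We will define $\eta$ on each of these caps, and set $\eta=0$ elsewhere.

Fix such a cap $Q$, over $(a,a')$. On $Q$ put
\[
\tau=a'-t,\qquad\varphi=1-\frac{y^2}\tau,\qquad\kappa=\frac{25}{\tau\varphi^2},\qquad\Psi=\varphi^4\log(1+\tau),
\]
and let $Q'=Q\cap\{\varphi>3/4\}$. The choice of $\kappa$ and $\Psi$ gives
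\begin{equation}\label{energy}
\int_Q\kappa^2\Psi\le C\int_0^\infty\tau^{-3/2}\log(1+\tau)\,d\tau<\infty ,
\end{equation}
with a bound that does not depend on $Q$.

\smallskip
\emph{Step 1: the killed heat kernel.} Let $G^\kappa_z(z')\le G_z(z')$ be the transition density from $z'$ to $z$ of space-time Brownian motion killed at rate $\kappa$ and on leaving $Q$. It vanishes unless $z,z'\in Q$. For $z=(t,y)$ and $z'=(s,y')$, write $\tau_t=a'-t$ and $\tau_s=a'-s$. We claim that
\begin{gather}
\int G_z^\kappa(s,y')\Psi(s,y')\,dy'\le\Psi(z),\label{FK1}\\
G_z^\kappa(z')\le C\varphi(z)^4\,\frac{\tau_t}{\tau_s}\,(t-s)^{-1/2}\qquad\text{for a.e. }z'\in Q',\label{FK2}\\
G_z^\kappa(z')=G_z(z')-\int_QG_z(z'')\,\kappa(z'')\,G^\kappa_{z''}(z')\,dz''\qquad\text{for $z'\in Q$ and a.e. $z$}.\label{FK3}
\end{gather}
In \eqref{FK3} the point $z$ need not lie in $Q$.

Run the path $(t-r,B_r)$ backward from $z$. Along it, $\Phi=\tau\varphi=\tau_t+r-B_r^2$ is a martingale with bracket $4B_r^2dr$. The drift of $\tau\Phi^4=\tau^5\varphi^4$, divided by its value, is $1/\tau+24B_r^2/\Phi^2\le\kappa$. Hence
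\begin{equation}\label{super}
\tau^5\varphi^4\exp\Big(-\int_0^r\kappa\Big),\quad\text{stopped on leaving $Q$, is a nonnegative supermartingale.}
\end{equation}
Since $\tau^{-5}\log(1+\tau)$ is decreasing, this gives \eqref{FK1}.

As $\kappa\ge1/\tau$, we always have $G_z^\kappa(z')\le(\tau_t/\tau_s)G_z(z')$. This proves \eqref{FK2} when $\varphi(z)\ge1/2$. If $\varphi(z)<1/2$, the backward path must reach $\{\varphi=1/2\}$ before it reaches $Q'$. Let $\tilde z$ be the first such point and let $\tilde\tau\in[\tau_t,\tau_s]$ be its value of $\tau$. Either $\tilde\tau\le\frac34\tau_s$, or the space coordinates of $\tilde z$ and $z'$ differ by at least $(\sqrt{3/8}-\frac12)\sqrt{\tau_s}$. In both cases $|\tilde z-z'|\ge c\sqrt{\tau_s}$. Since $G(z)\le C/|z|$, it follows that $G^\kappa_{\tilde z}(z')\le C\tilde\tau\,\tau_s^{-3/2}$. Optional stopping in \eqref{super} gives
\[
\E\big[\tilde\tau\,e^{-\int\kappa};\ \tilde z\text{ is reached}\big]\le16\,\tau_t\,\varphi(z)^4 .
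\]
The strong Markov property now yields \eqref{FK2}, because $t-s\le\tau_s$.

For \eqref{FK3}, run the path $(r,B_r)$ forward from $z'$ until its exit time $\zeta$ from $Q$. Let $A_r=\int_s^{r\wedge\zeta}\kappa$. Now $\Phi=a'-r-B_r^2$ satisfies
\[
d\log\Phi=-\frac{2B}\Phi\,dB-\Big(\frac2\Phi+\frac{2B^2}{\Phi^2}\Big)dr .
\]
The drift and the bracket are both bounded by $C\,dA$. On $\{A_\zeta<\infty\}$, therefore, $\log\Phi$ has a finite limit at $\zeta$. But $\Phi_\zeta=0$. Hence $A_\zeta=\infty$ almost surely, which means that all the killing takes place inside $Q$. Consequently
\[
1-e^{-A_t}1_{t<\zeta}=\int_s^{t\wedge\zeta}\kappa\,e^{-A_r}dr .
\]
Multiply by a test function of $B_t$ and apply the Markov property at time $r$. This gives \eqref{FK3}.

\smallskip
\emph{Step 2: the damped linearized equation.} Let $w$ be the adapted solution of
\begin{equation}\label{w}
w(z)=w_0(z)+\eps\,\delta(G_z^\kappa\sigma'(u)w)+N^{-1}\la G_z^\kappa,b'(u)w\ra,\qquad w_0(z)=\la G_z^\kappa1_{Q'},\sigma(u)h\ra .
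\end{equation}
It exists by Picard iteration, since $G^\kappa\le G$, and it vanishes outside $Q$. For $q=G_z^\kappa1_{Q'}$, the bound \eqref{FK2} gives
\[
\|\bar q\|_{\ell^1}\le C\varphi^4\sqrt\tau,\qquad\|\bar q\|_{\ell^2}^2\le C\varphi^8\min\big(\tau,\log(2+\tau)\big).
\]
As $\tau\le\sqrt N$, we have $\eps^2\tau\le C\log(1+\tau)$. Lemma \ref{l:canc} then shows that $\|w_0(z)\|_p^2\le C\Psi(z)$. By the Burkholder inequality,
\[
\|w(z)\|_p^2\le C\Psi(z)+CN^{-1/2}\int_a^t(t-s)^{-1/2}\int G_z^\kappa(s,y')\|w(s,y')\|_p^2\,dy'\,ds .
\]
The same inequality relates consecutive Picard iterates. Iterating it with \eqref{FK1}, we obtain
\begin{equation}\label{wb}
\|w(z)\|_p^2\le C_p\Psi(z).
\end{equation}
We define, on $Q$,
\[
\eta=1_{Q'}h-\frac{\kappa w}{\sigma(u)} .
\]

\emph{Step 3: the energy.} By (A1), \eqref{wb} and \eqref{energy}, we have $\int_Q\|\kappa w/\sigma(u)\|_p^2\le C$. It remains to bound the part of $h$ that was discarded. For $j<s<j+1$ and $i\ge j$, we have $\|P_i(s)\|_p\le C\|g_i1_{(0,s)}\|\le Cr_{ij}^{-3/4}$. By \eqref{ker} with $\gamma=3/2$,
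\[
\big[\,\|h\|_p1_{|y|\ge R}\,\big]_j\le C(1+R)^{-3/2}\sum_{i\ge j}r_{ij}^{-3/4}r_{ij}^{-1/2}\le C(1+R)^{-3/2}.
\]
On $(j,j+1)\times\R$, the complement of $Q'$ lies in $\{|y|\ge\frac12\sqrt{a'-j-1}\}$. The squares of these bounds are summable in $j$. So each cap contributes at most $C$ to $\|e_p\|^2$. Taking $R=0$ shows that each interval of length one does too. This proves (iii).

\smallskip
\emph{Step 4: identification of the derivative.} Insert \eqref{FK3} into \eqref{w}. The stochastic Fubini theorem applies, because $\int_QG_z\,\kappa\sqrt\Psi<\infty$ by \eqref{energy}. Sum over the caps, and call $w$ the sum of the solutions. For almost every $z\in[0,N]\times\R$ we find
\[
w(z)=\la G_z,\sigma(u)\eta\ra+\mathcal Lw(z).
\]
By \eqref{lin}, $\eps^{-1}\nabla_\eta u$ solves the same equation. Both fields are bounded in $L^p$, so by Gronwall's lemma they agree almost everywhere.

The map $z\mapsto\nabla_\eta u(z)$ is continuous in $L^p$, since $z\mapsto Du(z)$ is. Hence (ii) follows from \eqref{wb}. Finally, $K$ lies outside the open caps. Every point outside these caps either has $t=0$, or is a limit of points outside their closures. This proves (i).
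\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{t:up}]
Let $\eta$ be given by Proposition \ref{p:eta}, and put
\[
\eta_*=\frac\eta{\theta\sqrt N},\qquad\epsilon_N=\sqrt{n/N}+N^{-1/4}\log N .
\]
Below, $e$ stands for $e_p$ with $p$ as large as H\"older's inequality requires. By \eqref{expU}, property (iii) and the Burkholder inequality,
\begin{equation}\label{S1}
U_N-\delta(\eta_*)=O_L(\epsilon_N).
\end{equation}

Consider a finite combination $k=\sum_\alpha\gamma_\alpha G_{z^\alpha}$ with $\sum_\alpha\gamma_\alpha=0$. Suppose that $k$ is local at $i$ and that $\|k\|_{L^1}\le C\log N$. Let $\mathcal D=\eps^{-1}\sum_\alpha\gamma_\alpha u(z^\alpha)$. By \eqref{lin} and property (ii), $\nabla_\eta\mathcal D=\la k,\sigma(u)\eta\ra+O_L(\eps\log N)$. We also have $\la d_i^{1/2}|k|,\bar g\ra\le C\log N$. Together with \eqref{hold} and Lemma \ref{l:dir}(ii), this gives
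\begin{equation}\label{incr}
\begin{aligned}
\mathcal D&=\sigma(u_i)W(k)+O_L(\eps\log N),\\
\nabla_\eta\mathcal D&=\sigma(u_i)\la k,h\ra+O_L\big(\eps\log N+\la|k|,e\ra\big).
\end{aligned}
\end{equation}
Take $k=g_i$. Use property (ii) to differentiate $1/\sigma(u_i)$, and use $\la\bar g,e\ra\le C\sqrt{Nn}$. We get
\[
\nabla_\eta\sum_i\xi_i^4=\sum_i4X_i^3\la g_i,h\ra+O_L(N\epsilon_N).
\]
The sum on the right is $\nabla_h\delta(h)$. Its mean is $\E\,\delta(h)^2$ by duality, and its variance is at most $CN$ by \eqref{poinc}. Lemma \ref{l:gauss} therefore gives $\|\nabla_{\eta_*}(\sqrt NV_N)-s_\theta^2\|_2\le C\epsilon_N$. In particular $\|\nabla_{\eta_*}V_N\|_2\le CN^{-1/2}$. Property (ii) gives $\nabla_{\eta_*}\mathcal B_N=O_L(N^{-1/2})$. So the bias correction contributes at most $CN^{-1/2}$, and
\begin{equation}\label{S2}
\E|\nabla_{\eta_*}U_N-s_\theta^2|\le C\epsilon_N .
\end{equation}
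By property (i), Lemma \ref{l:stein} applies with $\mathbf Y=u_K$. The theorem follows from \eqref{S1} and \eqref{S2}.
\end{proof}

The same direction shows that the Wasserstein distance $d_W$, defined with the Euclidean norm as in \cite{CNT}, does not detect the dependence on the sample.

\begin{corollary}\label{c:W}
Assume (A1) or (A2), and let $\mathbf Y_N=(u(t_i,x))_{1\le i\le N}$ be the full sample. Then
\[
d_W\big(\Pp_{(U_N,\mathbf Y_N)},\Pp_Z\otimes\Pp_{\mathbf Y_N}\big)\le CN^{-1/4}\log N .
\]
\end{corollary}
\begin{proof}
Use the field $\eta_*$ associated with $K=\emptyset$. For a smooth $1$-Lipschitz test function, $|f|$ and $|\partial_af|$ are bounded by a constant that does not depend on the dimension \cite[Proposition 1]{T}. The same holds for $|\nabla_{\mathbf y}f|$, since each directional derivative of $f$ in $\mathbf y$ solves a Stein equation with a test function bounded by $1$. Property (ii) gives $\E|\nabla_{\eta_*}\mathbf Y_N|\le C\eps\sqrt{\log N}$. Now apply \eqref{stein}, \eqref{S1} and \eqref{S2}.
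\end{proof}

\subsection{The lower bound and the criterion}

In rescaled coordinates, an \emph{$R$-probe of $K$ at $i$} is a kernel $k=\sum_{\alpha=1}^3\gamma_\alpha G_{z^\alpha}$, with $z^\alpha=(t^\alpha,y^\alpha)\in K$, such that
\[
|z^\alpha-z_i|\le R,\qquad|\gamma_\alpha|\le2,\qquad\sum_\alpha\gamma_\alpha=\sum_\alpha\gamma_\alpha y^\alpha=0,\qquad\sum_l\la k,g_l\ra^2\ge\frac1R .
\]
By Taylor's formula, a probe satisfies the same bounds as $g_i$ in \eqref{ker}, with constants that depend on $R$.

\begin{prop}\label{p:low}
Suppose that $K$ has $R$-probes at $m$ distinct integers of $[0,N]$. Then
\[
\Delta_N(K)\ge c_R\sqrt{m/N}-C_RN^{-1/4}\log N,\qquad\text{with }c_R>0 .
\]
\end{prop}
\begin{proof}
By adjusting $C_R$, we may assume that $N$ is large and $m\ge\sqrt N$. Let $I$ be the set of these integers. For $i\in I$, let $k_i$ be the probe and let $\mathcal D_i$ be the corresponding combination of observations, as in \eqref{incr}. Let $S_i,S_i'$ be the values of $\sigma,\sigma'$ at $u(z^1)$, where $z^1$ is the first point of the probe. The statistic
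\[
T=m^{-1/2}\sum_{i\in I}\big(\mathcal D_i^2-\|k_i\|^2S_i^2\big)
\]
is a function of $u_K$.

\smallskip
\emph{Step 1: $T=O_L(1)$.} We have $\mathcal D_i=M_i+O_L(\eps^2)$, with $M_i=\delta(k_i\sigma(u))$. By It\^o's formula,
\[
M_i^2=2\delta\big(k_i\sigma(u)\,\E[M_i\mid\mathcal F_\cdot]\big)+\la k_i^2,\sigma^2(u)\ra .
\]
The sum of the divergences is $O(\sqrt m)$ by \eqref{young}. The kernel $l_i=\int k_i(z)^2(G_z-G_{z^1})\,dz$ is admissible at $i$ by Lemma \ref{l:ker}. Taylor's formula, followed by \eqref{prod} and Lemma \ref{l:dir}(ii), gives
\[
\la k_i^2,\sigma^2(u)-S_i^2\ra=2\eps S_iS_i'\,\delta(l_i\sigma(u))+O(\eps^2)=2\eps\,\delta(S_iS_i'\,l_i\sigma(u))+O(\eps^2).
\]
Young's inequality gives $\|\sum_{i\in I}|l_i|\|\le CN^{1/4}\sqrt m$. Since $m\eps^2\le C\sqrt m$, the claim follows.

\smallskip
\emph{Step 2: the derivative of $T$.} Let $\eta$ be the field associated with the empty set, so that $n\le3\sqrt N$. Put $Y_i=\nabla_h(W(k_i)^2)=2W(k_i)\la k_i,h\ra$. By \eqref{incr} and \eqref{young},
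\[
m^{-1/2}\nabla_\eta T=\frac1m\sum_{i\in I}S_i^2Y_i+O_L\big(\eps\log N+N^{1/4}m^{-1/2}\big).
\]
Duality and the last condition on a probe give
\[
\E Y_i=\E[W(k_i)^2\delta(h)]=12\sum_lv_l\la k_i,g_l\ra^2\ge c/R .
\]
Cut $[0,N]$ into $\lceil\sqrt m\,\rceil$ equal blocks. On each block, replace $S_i^2$ by its first value, at a cost $O_L(m^{-1/8})$ by \eqref{hold}. Then apply \eqref{poinc} on each block. This shows that
\[
\E\Big|\frac1m\sum_{i\in I}S_i^2(Y_i-\E Y_i)\Big|\le C(m^{-1/8}+m^{-1/4}).
\]
Let $\Sigma=m^{-1}\sum_{i\in I}S_i^2\,\E Y_i$. We have proved that
\begin{equation}\label{DT}
\E\big|\nabla_{\eta_*}T-\theta^{-1}\sqrt{m/N}\,\Sigma\big|\le C\big(m^{-1/8}\sqrt{m/N}+N^{-1/4}\log N\big).
\end{equation}
By Jensen's inequality and (A1), $1/\Sigma=O_L(1)$.

\smallskip
\emph{Step 3: a test function.} Let $f(a)=(1+a^2)^{-1}$. The function
\[
H(a,T)=\big(af(a)-s_\theta^2f'(a)\big)\arctan T
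\]
is bounded and has mean zero under $\Pp_Z\otimes\Pp_T$. Hence $\E H(U_N,T)\le C\Delta_N(K)$. On the other hand, duality, \eqref{S1} and \eqref{S2} give
\[
\big|\E H(U_N,T)-\E[f(U_N)f(T)\nabla_{\eta_*}T]\big|\le CN^{-1/4}\log N .
\]
By Jensen's inequality and Step 1,
\[
\E[f(U_N)f(T)\Sigma]\ge\big(\E[(1+U_N^2)(1+T^2)/\Sigma]\big)^{-1}\ge c .
\]
The proposition follows from \eqref{DT}, since $m^{-1/8}\le N^{-1/16}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}]
After rescaling, \eqref{G} says that for every $R$ only $o(N)$ of the points $z_i$ lie within distance $R$ of $K_N$.

\emph{Sufficiency.} Fix $L$ and cut $[0,N]$ into blocks of length $L$, the last one possibly shorter. If the cap over a block meets $K_N$, the left endpoint of the block is within distance $2\sqrt L$ of $K_N$. By \eqref{G}, there are $o(N)$ such blocks. Splitting them into unit intervals gives $\limsup n_N(K_N)/N\le1/L$. Since $L$ is arbitrary, Theorem \ref{t:up} shows that $\Delta_N(K_N)\to0$.

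\emph{Necessity.} Suppose that \eqref{G} fails. There are $R,\nu>0$ such that, along a subsequence, at least $\nu N$ of the points $z_i$ are within distance $R$ of a point of $K_N$. Let $L$ be a large integer, to be chosen depending only on $R$. Among these indices select at least $\nu N/L-2$ that are at least $L$ and mutually $L$-separated. Group them into disjoint consecutive triples $i_1<i_2<i_3$. The spans $i_3-i_1$ sum to at most $N$. So, for large $N$, at least $\nu N/(8L)$ triples have span at most $8L/\nu$.

For such a triple choose $z^\alpha\in K_N$ with $|z^\alpha-z_{i_\alpha}|\le R$. Choose a unit vector $\gamma\in\R^3$ with $\sum\gamma_\alpha=\sum\gamma_\alpha y^\alpha=0$. Put
\[
k=\sum_\alpha\gamma_\alpha G_{z^\alpha},\qquad k'=\sum_\alpha\gamma_\alpha G_{z_{i_\alpha}} .
\]
Then $\|k-k'\|\le3\sqrt{2R}$. Let $\chi$ be a smooth bump at scale $L\times\sqrt L$, equal to $1$ at $z_{i_\alpha}$ and supported in $|t-i_\alpha|<L$. Then
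\[
|\gamma_\alpha|=\big|\la k',(\partial_t-\tfrac12\partial_y^2)\chi\ra\big|\le CL^{-1/4}\|k'\| .
\]
Hence $\|k'\|\ge cL^{1/4}$, and we can fix $L$ so that $\la k,k'\ra\ge\|k'\|(\|k'\|-3\sqrt{2R})\ge1$. Now $k'$ is a combination of the $g_l$, $i_1\le l<i_3$, with coefficients bounded by $1$. By the Cauchy-Schwarz inequality, $\sum_l\la k,g_l\ra^2\ge\nu/(8L)$. Thus $k$ is an $R'$-probe at $i_1$, with $R'$ independent of $N$. Proposition \ref{p:low} gives $\limsup\Delta_N(K_N)>0$.

\emph{Profiles.} If $K$ consists of $m$ profiles, then $n_N(K)\le m+1$, and the upper bound follows from Theorem \ref{t:up}. For $i\in J$ take $k=G_{(i,1)}+G_{(i,-1)}-2G_{(i,0)}$. With $D_0(s)=G(s,0)-G(s,1)>0$, formula \eqref{cov} gives
\[
-\la k,g_{i-1}\ra=\int_0^{2i}D_0-\int_1^{2i-1}D_0\ge\int_0^1D_0>0 .
\]
So $k$ is an $R$-probe at $i$ for a universal $R$, and the lower bound follows from Proposition \ref{p:low}.
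\end{proof}

\section{Viscosity estimator: CLT and asymptotic independence from the data}

Total variation is invariant under measurable bijections. This lets us pass to the estimator without any control of its moments or of its Malliavin derivative. Let
\[
Z_1\sim N\Big(0,\ \frac{8\theta^2}3\sum_{k\in\mathbb Z}\big(3\rho(k)^2+\rho(k)^4\big)\Big),\qquad
\overline\Delta_N(K)=d_{TV}\big(\Pp_{(\overline\theta_N,u_K)},\Pp_{Z_1}\otimes\Pp_{u_K}\big).
\]

\begin{theorem}\label{t:est}
Assume (A1) or (A2). The bounds of Theorems \ref{t:up} and \ref{t:iff} hold for $\overline\Delta_N$. In particular,
\[
d_{TV}(\Pp_{\overline\theta_N},\Pp_{Z_1})\le CN^{-1/4}\log N .
\]
For any deterministic sets $K_N\subset[0,1]\times\R$, the following are equivalent:
\begin{itemize}
\item[(i)] $d_{TV}\big(\Pp_{(\overline\theta_N,u_{K_N})},\Pp_{\overline\theta_N}\otimes\Pp_{u_{K_N}}\big)\to0$;
\item[(ii)] $\overline\Delta_N(K_N)\to0$;
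\item[(iii)] the sets $K_N$ satisfy \eqref{G}.
\end{itemize}
\end{theorem}
\begin{proof}
We have $\overline\theta_N=\Xi_N(U_N)$, where $\Xi_N$ is a measurable bijection of $\R$. Except at one point, it is given by
\[
\Xi_N(a)=-\frac{\pi\theta^2}6\,\frac a{1+\gamma_Na},\qquad\gamma_N=\frac{\pi\theta}{6\sqrt N}.
\]
If $p$ is the density of $Z$, then $Z/(1+\gamma_NZ)$ has density $p(a/(1-\gamma_Na))(1-\gamma_Na)^{-2}$. For $|a|\le N^{1/8}$ and $N$ large, its ratio to $p(a)$ differs from $1$ by at most $CN^{-1/2}(1+|a|^3)$. Since $Z_1$ has the law of $-\pi\theta^2Z/6$, it follows that $d_{TV}(\Pp_{\Xi_N(Z)},\Pp_{Z_1})\le CN^{-1/2}$. Hence
\[
|\overline\Delta_N(K)-\Delta_N(K)|\le CN^{-1/2}\qquad\text{for all }K .
\]
This transfers the bounds and shows that (ii) and (iii) are equivalent. The choice $K=\emptyset$ gives the normal approximation, which shows that (i) and (ii) are equivalent.
\end{proof}

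Checking \eqref{G} in two cases gives the following thresholds.

\begin{corollary}
Assume (A1) or (A2).
\begin{itemize}
\item[(i)] Let $J_N\subset\{1,\dots,N\}$, and suppose that
\[
\{t_i:i\in J_N\}\times\{x\}\ \subset\ K_N\ \subset\ \{t_i:i\in J_N\}\times\R .
\]
Then $\overline\theta_N$ is asymptotically independent of $u_{K_N}$ in total variation if and only if $|J_N|=o(N)$.
\item[(ii)] Let $K_N=[0,1]\times\{y:|y-x|\ge a_N\}$. Then the same property holds if and only if $a_N\sqrt N\to\infty$.
\end{itemize}
\end{corollary}

\begin{remark}\rm
\begin{itemize}
\item[i)] Total variation controls all bounded test functions. Under \eqref{G}, the four notions of asymptotic independence called $K$, $DK$, $K_1$ and $DK_1$ in \cite{CNT} therefore hold for the estimator and any finite vector of observations from $K_N$. Moreover, conditioning on an event $A$ determined by $u_K$ leaves the law of $\overline\theta_N$ within $\overline\Delta_N(K)/\Pp(A)$ of that of $Z_1$. So the usual confidence intervals stay asymptotically valid after any selection based on such data whose probability is bounded below.
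\item[ii)] The bias correction cannot be omitted in general. By \eqref{exp}, the uncorrected error contains a multiple of $\int_0^1\beta(u(t,x))\,dt$, and any equidistant subsample of growing size estimates this integral consistently. The function $\beta$ vanishes for additive noise and is constant for the parabolic Anderson model.
\item[iii)] We do not claim that the term $N^{-1/4}\log N$ is optimal. For this reason the exact rate is obtained only for $m\ge C\sqrt N\log^2N$ profiles.
\end{itemize}
\end{remark}

\section{Appendix: Tools from Malliavin calculus}

We refer to \cite{N,NP} for the facts below. The noise defines an isonormal process $(W(k))_{k\in\mathcal H}$, with natural filtration $(\mathcal F_t)$. We denote by $\|\cdot\|_{k,p}$ the norm of the Sobolev space $\mathbb D^{k,p}$. These norms are unchanged by the rescaling of Section \ref{s:basic}.

The divergence $\delta$ is the adjoint of $D$, so that $\E[F\delta(a)]=\E[\nabla_aF]$. Every adapted $a\in L^2(\Omega;\mathcal H)$ lies in its domain, and $\delta(a)$ is then the It\^o-Walsh integral. For smooth $F$ and $a$,
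\begin{equation}\label{prod}
F\delta(a)=\delta(Fa)+\nabla_aF .
\end{equation}
If $a$ and $\psi$ are adapted, with moments of all orders, and $\psi$ is Malliavin differentiable, then
\begin{equation}\label{comm}
\nabla_a\delta(\psi)=\la\psi,a\ra+\delta(\nabla_a\psi).
\end{equation}
To see this, note that $D_{s,y}\delta(\psi)=\psi(s,y)+\delta(D_{s,y}\psi)$. The last integral involves only times after $s$, so the $\mathcal F_s$-measurable factor $a(s,y)$ can be moved inside it.

For $p\ge2$, the inequalities of Meyer and Minkowski give
\begin{equation}\label{meyer}
\|\delta(a)\|_{k,p}^2\le C_{k,p}\int\|a(z)\|_{k+1,p}^2\,dz .
\end{equation}
If $a$ is adapted, the Burkholder inequality in Hilbert space gives the same bound without loss of a derivative:
\begin{equation}\label{bdg}
\|\delta(a)\|_{k,p}^2\le C_{k,p}\int\|a(z)\|_{k,p}^2\,dz .
\end{equation}
Finally, every $F\in\mathbb D^{1,2}$ satisfies the Poincar\'e inequality $\mathrm{Var}\,F\le\E\|DF\|^2$ and the Clark-Ocone formula $F=\E F+\delta(a)$, with $a(s,y)=\E[D_{s,y}F\mid\mathcal F_s]$.

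\end{document}
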